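# A Short Proof That Parity Protection Characterizes Randomized Response

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized response hides a string of bits by flipping each one at random. Lin and Kifer determined exactly what it offers against Bayesian attackers with independent priors. An attacker who is sufficiently confident about each bit in a set never reverses their opinion about the parity of that set. Conversely, any algorithm with this property has all of its rows in the row cone of randomized response.

We derive both directions from one product formula. Its factors are nonnegative, which gives the guarantee. For attackers exactly at the confidence threshold, each factor is 0 or 1, which gives the converse. The proof is self-contained, computes no matrix inverse, and treats all sets of bits at once.

## 1 Introduction

A sanitizing algorithm is specified by what it does to data, but it is judged by what it prevents an attacker from concluding. The strongest link between the two descriptions is a characterization: a guarantee that holds for the algorithm, for everything computed from its output, and for nothing else.

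Lin and Kifer [9, Theorem 5.7] found such a characterization for Warner's randomized response [13]. It is the central result of their framework for extracting semantic guarantees, and it concerns parity. Their proof describes the row cone of a general invertible algorithm, inverts the matrix of randomized response, and matches the resulting inequalities with statements about the parity of the whole dataset. A further argument then passes to subsets of the bits.

In this paper we start from the attacker. We compute how one output of randomized response affects the attacker's bias towards even parity, relative to the prior bias. Both halves of the theorem can be read from the answer.

The paper contributes:

- A short proof of the full characterization, for every set of bits and every value of the privacy parameter. The converse directly exhibits the algorithm as a post-processing of randomized response.
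- Derivations, from the same calculation, of the inequalities defining the row cone and of the parity guarantee for FRAPP. In [9] those inequalities are an ingredient of the proof; here they are a consequence.

Section 2 sets up notation and explains the idea, and Section 3 compares it with earlier work. Section 4 recalls the row cone. Section 5 states the results, and Section 6 concludes. The proofs are in the appendices; the characterization needs only Appendices A and B.

## 2 The Bird's-Eye View

### 2.1 Basic Concepts

**A dataset** consists of $k$ bits. We write a bit $b$ as the sign $(-1)^b$, so the input domain is $\mathbb I=\{-1,1\}^k$. For $J\subseteq[k]=\{1,\dots,k\}$, the function $\chi_J(x)=\prod_{j\in J}x_j$ equals $1$ when the bits in $J$ have even parity and $-1$ otherwise.

**An algorithm** $\mathfrak M$ has a countable set of outputs. As in [9], we identify it with its matrix of output probabilities. The *row* of an output $\omega$ is the vector $f_\omega\in\mathbb R^{\mathbb I}$ given by $f_\omega(x)=P[\mathfrak M(x)=\omega]$. A *post-processing* $\mathcal A\circ\mathfrak M$ runs $\mathcal A$, with fresh randomness, on the output of $\mathfrak M$.

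**Randomized response** $\mathfrak R_p$ independently keeps each bit with probability $p$ and flips it otherwise. Put $\rho=2p-1$. The row of the output $y\in\mathbb I$ is
$$
r_y(x)=\prod_{j=1}^k\frac{1+\rho y_jx_j}{2}. \tag{1}
$$

**The attacker** regards the dataset as a random vector $X$ with independent coordinates. If bit $j$ equals 1 with probability $q_j$, then $X_j$ has mean $\mu_j=1-2q_j$. We describe the prior by $\mu\in[-1,1]^k$ and write $E_\mu[f]$ for the expectation of $f(X)$.

### 2.2 Overview

The attacker's prior preference between the two parities of $J$ is the sign of $E_\mu[\chi_J]$. After an output with row $f$, it is the sign of $E_\mu[\chi_Jf]$. So the quantity to study is the ratio
$$
L_{\mu,J}(f)=\frac{E_\mu[\chi_Jf]}{E_\mu[\chi_J]}, \tag{2}
$$
defined when the denominator is nonzero. It is linear in $f$, it sends the all-ones vector $\mathbf 1$ to $1$, and it is negative exactly when the preference is reversed.

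For a single bit, the ratio takes the value $(1+\rho y/\mu)/2$ on $r_y$. This is nonnegative when $|\mu|\ge|\rho|$. When $\mu=\rho s$ for a sign $s$, it is the indicator of $y=s$. For several bits the values multiply. Thus confident attackers are never reversed, and each threshold attacker reads off one coefficient of $f$ in terms of the rows $r_y$.

## 3 Related Work

### 3.1 The Proof of Lin and Kifer

The theorem and the framework are due to Lin and Kifer [9], building on their privacy axioms [8]. A journal treatment appeared as [10]. Our numbering and comparison refer to [9], the version whose proof we have examined. We know of no proof by other authors.

Their argument [9, Appendix G] has four steps. It draws on a general theorem about invertible algorithms (Theorem 5.1), a reduction to $p>1/2$ (Lemma 5.4), and the inverse of a Kronecker power (Theorem 5.5).

We keep three of their ideas:

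- the description of the trusted algorithms as post-processings (their Corollary 4.5, reproved in Appendix A);
- checking signs one bit at a time on the rows of randomized response (their Step 2);
- using threshold priors for the converse (their Step 3).

The simplification is that the sign calculation, normalized as in (2), already proves the converse. Its equality case shows that the rows $r_y$ form a basis and identifies the coordinates of every vector. The normalization makes these coordinates the transition probabilities of a post-processing. The three auxiliary results are therefore unnecessary, as is the matching of inequalities in Step 3.

Allowing arbitrary $J$ in the same calculation also removes Step 4, which writes the attacker as a mixture of extreme attackers. Our threshold functionals necessarily coincide with the columns of their inverse matrix, but that matrix never has to be found separately.

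### 3.2 Post-processing and Parity

Comparing experiments by post-processing goes back to Blackwell [2]. Gupte and Sundararajan [5] characterized the post-processings of the geometric mechanism by expanding likelihood vectors in a basis and testing the coefficients with Cramer's rule. Kairouz, Oh and Viswanath [6, 7] showed that randomized response can simulate differentially private protocols in which each party holds one bit, and is optimal among them. The rows of such protocols factor over the bits, whereas the rows in Theorem 5.2 need not.

The fact that biases of independent bits multiply under parity is classical. It appears in Gallager [3] and as Matsui's piling-up lemma [11]. The sign notation and formula (1) are standard in the analysis of Boolean functions [12]. Our proofs assume none of the results cited in this section.

## 4 Consistent Normal Form and the Row Cone

We need two definitions from [9] and one elementary consequence of them.

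**Definition 4.1 (CNF and row cone).** Let $\mathfrak{Priv}$ be a set of algorithms with a common input domain. Its *consistent normal form* $\operatorname{CNF}(\mathfrak{Priv})$ is its closure under two operations: post-processing, and choosing between two algorithms by a coin toss, of any bias, independent of the data. Its *row cone* $\operatorname{rowcone}(\mathfrak{Priv})$ consists of all nonnegative multiples of rows of algorithms in $\operatorname{CNF}(\mathfrak{Priv})$.

**Lemma 4.2.** *The set $\operatorname{CNF}(\{\mathfrak R_p\})$ consists of the post-processings of $\mathfrak R_p$. Every vector in $\operatorname{rowcone}(\{\mathfrak R_p\})$ is a nonnegative linear combination of the $r_y$.*

*Proof.* Given in Appendix A. ∎

## 5 Applications

### 5.1 Randomized Response

**Definition 5.1 (Parity protection).** A pair $(\mu,J)$ is *admissible* if $|\mu_j|\ge|\rho|$ for every $j\in J$. The other coordinates of $\mu$ are unrestricted. An algorithm $\mathfrak M$ *protects parity* if
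$$
P[\chi_J(X)=e]\ge\tfrac12
\quad\Longrightarrow\quad
P[\chi_J(X)=e\mid\mathfrak M(X)=\omega]\ge\tfrac12
$$
for every admissible pair, every $e\in\{-1,1\}$, and every output $\omega$ of positive probability under the prior $\mu$.

For $p\ge1/2$, admissibility says exactly that $q_j\ge p$ or $q_j\le1-p$ for each $j\in J$, which is the hypothesis in [9]. For $p<1/2$, it builds in the convention of [9] that $p$ is first replaced by $1-p$.

**Theorem 5.2 (Lin and Kifer).** *For $p\in[0,1]$ and an algorithm $\mathfrak M$ on $\mathbb I$, the following are equivalent.*

- *(a) Every row of $\mathfrak M$ lies in $\operatorname{rowcone}(\{\mathfrak R_p\})$.*
- *(b) $\mathfrak M$ protects parity.*
- *(c) $\mathfrak M$ is a post-processing of $\mathfrak R_p$.*

*Proof.* Given in Appendix B. ∎

The equivalence of (a) and (b) is [9, Theorem 5.7]. When $p\ne1/2$, the converse uses only the $2^k$ *threshold attackers*, who have $\mu=\rho s$ for some $s\in\mathbb I$ and $J=[k]$. We abbreviate their ratios (2) to $L_s$.

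**Example 5.3.** Let $k=2$ and $p=3/4$, and order the datasets as $++,+-,-+,--$. Then
$$
L_{++}(f)=\tfrac14\,(9,-3,-3,1)\cdot f .
$$
The rows of randomized response are $\frac1{16}$ times
$$
(9,3,3,1),\qquad(3,9,1,3),\qquad(3,1,9,3),\qquad(1,3,3,9),
$$
and $L_{++}$ sends them to $1,0,0,0$. The zeros have a simple cause. A reported bit that contradicts this attacker's guess exactly cancels the prior evidence about that bit. The bit becomes a fair coin, and so does the parity.

The same ratios give the inequalities of [9, Theorem 5.5].

**Corollary 5.4.** *Let $p>1/2$, and let $d$ denote Hamming distance. A vector $f\in\mathbb R^{\mathbb I}$ lies in $\operatorname{rowcone}(\{\mathfrak R_p\})$ if and only if*
$$
\sum_{x\in\mathbb I}p^{\,k-d(s,x)}(p-1)^{d(s,x)}f(x)\ge0\qquad\text{for all }s\in\mathbb I .
$$

*Proof.* Given in Appendix C. ∎

Here $0^0=1$. Replacing $s$ by $-s$ gives the indexing used in [9].

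### 5.2 FRAPP and PRAM

PRAM [4] perturbs each of $k$ tuples independently, using transition probabilities $Q(a\to b)$ on a finite tuple domain. The privacy definition $\gamma$-FRAPP [1] consists of those PRAM algorithms with $Q(a\to b)\le\gamma\,Q(a'\to b)$ for all $a,a',b$. Lin and Kifer obtain its parity guarantee by constructing an approximation to its row cone. The ratio (2) gives the guarantee directly.

**Corollary 5.5.** *Let $\gamma>1$ and $p=\gamma/(1+\gamma)$. For each tuple, choose two possible values and label them $\pm1$. Every algorithm in $\operatorname{CNF}(\gamma\text{-FRAPP})$, restricted to the resulting $2^k$ datasets, protects parity.*

*Proof.* Given in Appendix D. ∎

## 6 Conclusions

The parity guarantee of randomized response and its converse are an inequality and its equality case. A threshold attacker is left undecided by every output of randomized response except one. That attacker's reaction to any other algorithm therefore measures how the algorithm uses this one output. Protecting parity says that all the measured weights are nonnegative, and the weights then define a post-processing.

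## A Proof of Lemma 4.2

**Lemma 4.2 (restated).** *The set $\operatorname{CNF}(\{\mathfrak R_p\})$ consists of the post-processings of $\mathfrak R_p$. Every vector in the row cone is a nonnegative linear combination of the $r_y$.*

*Proof.* The algorithms $\mathcal A\circ\mathfrak R_p$ belong to the CNF and include $\mathfrak R_p$. They are closed under both operations of Definition 4.1, since either operation can be performed on the algorithms $\mathcal A$. So they make up the whole CNF. The row of $\mathcal A\circ\mathfrak R_p$ at $\omega$ is $\sum_yP[\mathcal A(y)=\omega]\,r_y$. ∎

## B Proof of Theorem 5.2

**Theorem 5.2 (restated).** *The following are equivalent: (a) every row of $\mathfrak M$ lies in $\operatorname{rowcone}(\{\mathfrak R_p\})$; (b) $\mathfrak M$ protects parity; (c) $\mathfrak M$ is a post-processing of $\mathfrak R_p$.*

*Proof.* Definition 4.1 gives (c) ⇒ (a). For the other implications, suppose first that $\rho\ne0$.

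Let $(\mu,J)$ be admissible. The probability of even parity minus that of odd parity is $E_\mu[\chi_J]=\prod_{j\in J}\mu_j\ne0$ under the prior. Given an output $\omega$ of positive probability, it is $E_\mu[\chi_Jf_\omega]/E_\mu[f_\omega]$. An output of probability zero has $E_\mu[\chi_Jf_\omega]=0$. Hence (b) says precisely that
$$
L_{\mu,J}(f_\omega)\ge0\qquad\text{for all admissible }(\mu,J)\text{ and all }\omega. \tag{3}
$$
Since $X_j^2=1$, the mean of $X_j(1+\rho y_jX_j)$ is $\mu_j+\rho y_j$. By (1) and independence,
$$
\boxed{\;L_{\mu,J}(r_y)=\prod_{j\in J}\frac{1+\rho y_j/\mu_j}{2}\;\prod_{j\notin J}\frac{1+\rho y_j\mu_j}{2}\;} \tag{4}
$$

**(a) ⇒ (b).** Every factor in (4) is nonnegative, because $|\rho/\mu_j|\le1$ for $j\in J$ and $|\rho\mu_j|\le1$ for all $j$. By Lemma 4.2, each $f_\omega$ is a nonnegative combination of the $r_y$. Linearity gives (3).

**(b) ⇒ (c).** For $s\in\mathbb I$, take the admissible pair $\mu=\rho s$, $J=[k]$. Then (4) reads
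$$
L_s(r_y)=\prod_{j=1}^k\frac{1+s_jy_j}{2}=\begin{cases}1&\text{if }y=s,\\0&\text{otherwise.}\end{cases}
$$
Thus $L_s\big(\sum_yc_yr_y\big)=c_s$ for any real coefficients $c_y$. The $2^k$ vectors $r_y$ are therefore linearly independent, so they form a basis of $\mathbb R^{\mathbb I}$, and
$$
f=\sum_{s\in\mathbb I}L_s(f)\,r_s\qquad\text{for every }f\in\mathbb R^{\mathbb I}. \tag{5}
$$
Define $P[\mathcal A(s)=\omega]=L_s(f_\omega)$. These numbers are nonnegative by (3), and their sum over $\omega$ is $L_s(\mathbf 1)=1$. So $\mathcal A$ is an algorithm, and (5) applied to each $f_\omega$ says that $\mathfrak M=\mathcal A\circ\mathfrak R_p$.

**The degenerate case $\rho=0$.** Here the $r_y$ are constant. Under (a), every row of $\mathfrak M$ is constant, so each posterior equals the prior and (b) holds.

Now assume (b). Given two datasets that differ only in bit $j$, take the uniform prior on them, which is a product prior, and let $J=\{j\}$. Definition 5.1 applies with both values of $e$, so every possible output leaves the two datasets equally likely. Each row therefore takes the same value on any two neighboring datasets, and hence is constant. Thus $\mathfrak M=\mathfrak M\circ\mathfrak R_p$, which is (c). ∎

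## C Proof of Corollary 5.4

**Corollary 5.4 (restated).** *For $p>1/2$, the row cone of $\mathfrak R_p$ is defined by the inequalities $\sum_xp^{k-d(s,x)}(p-1)^{d(s,x)}f(x)\ge0$, $s\in\mathbb I$.*

*Proof.* The prior $\mu=\rho s$ gives $x$ probability $p^{k-d(s,x)}(1-p)^{d(s,x)}$. Also $\chi_{[k]}(x)=(-1)^{d(s,x)}\chi_{[k]}(s)$ and $E_\mu[\chi_{[k]}]=\rho^k\chi_{[k]}(s)$. So the sum in the statement equals $\rho^kL_s(f)$. It is nonnegative on the row cone by Lemma 4.2 and (4).

Conversely, suppose that all $L_s(f)\ge0$, and choose $C>\max_sL_s(f)$. Let $\mathcal A(s)$ output 1 with probability $L_s(f)/C$ and 0 otherwise. By (5), the row of $\mathcal A\circ\mathfrak R_p$ at the output 1 is $f/C$. ∎

## D Proof of Corollary 5.5

**Corollary 5.5 (restated).** *For $\gamma>1$ and $p=\gamma/(1+\gamma)$, every algorithm in $\operatorname{CNF}(\gamma\text{-FRAPP})$ protects parity when each tuple is restricted to two values.*

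*Proof.* A restricted row of a $\gamma$-FRAPP algorithm has the form $f(x)=\prod_jg_j(x_j)$, with $0\le g_j(\pm1)\le\gamma\,g_j(\mp1)$. We can therefore write $g_j(x_j)=c_j(1+t_jx_j)$, where $c_j\ge0$ and $|t_j|\le\frac{\gamma-1}{\gamma+1}=\rho$. For admissible $(\mu,J)$, the calculation that gave (4) gives
$$
L_{\mu,J}(f)=\prod_{j\in J}c_j(1+t_j/\mu_j)\prod_{j\notin J}c_j(1+t_j\mu_j)\ge0 .
$$
So (3) holds for every $\gamma$-FRAPP algorithm. Post-processing and random choice replace rows by convergent nonnegative combinations of rows, and so they preserve (3). ∎
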